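\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}

\newcommand{\su}{\mathfrak{su}}
\newcommand{\slg}{\mathfrak{sl}}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\begin{document}

\begin{frontmatter}

\title{Learning the time-dependent parameter of a unitary differential equation: generically there are no traps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The adjoint equation gives the gradient of the loss when a differential equation is fitted to data. It does not tell whether the loss has traps, that is, local minima that are not global. We settle this question for generic norm-preserving equations $\dot x=(A+\theta(t)B)x$ with one time-dependent parameter. In every dimension, for an open set of pairs $(A,B)$ of full measure and for all sufficiently long times, the map from $\theta$ to the fundamental matrix is open at every $\theta$, including the singular ones. Hence the usual losses have no traps, whatever the data. This proves the generic form of the trap-free landscape conjecture of Rabitz, Hsieh and Rosenthal for a single control field. Genericity cannot be replaced by controllability: we give a controllable equation in dimension four that has a trap, for a suitable target, at every sufficiently long time.
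\end{abstract}

\end{frontmatter}

\section{Introduction}

Gradient descent based on the adjoint equation is the standard way of fitting a differential equation to data. It is used to train neural differential equations \cite{Chen} and to design pulses for quantum systems \cite{Khaneja}. Fekete, Moln\'ar and Simon \cite{FMS} derived the gradient for a general family of losses, and reported that the iteration may get stuck when it starts far from the true parameter. This raises the question of when a loss has \emph{traps}, meaning local minima that are not global. We study it for a parameter that depends on time, as the weights of a deep network depend on the layer \cite{HaberRuthotto}.

Let $d\ge2$, and let $A,B$ belong to $\su(d)$, the space of traceless skew-Hermitian matrices. For a real function $\theta\in L^1(0,T)$, the equation $\dot x=(A+\theta(t)B)x$ has the solution $x(t)=g_\theta(t)x_0$, where
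\begin{equation}\label{eq:ivp}
\begin{cases}
\dot g_\theta(t)=(A+\theta(t)B)\,g_\theta(t), & 0<t<T,\\
g_\theta(0)=I.
\end{cases}
\end{equation}
This is also the Schr\"odinger equation of a $d$-level system driven by one field. Given times $0=\tau_0<\tau_1<\dots<\tau_n=T$, weights $\sigma_j>0$ and error functions $h_j\colon\SU(d)\to\mathbb R$, the loss is
\begin{equation}\label{eq:loss}
\mathcal L(\theta)=\sum_{j=1}^n\sigma_j\,h_j(g_\theta(\tau_j)).
\end{equation}
The usual error functions are
\begin{subequations}\label{eq:errors}
\begin{gather}
|gx_0-y|^2,\qquad (\operatorname{Re}(gx_0)_1-y)^2,\label{eq:state}\\
\tr(Og\varrho g^*),\qquad(\tr(Og\varrho g^*)-y)^2,\label{eq:observable}\\
1-|\tr(W^*g)|^2/d^2,\label{eq:gate}
\end{gather}
\end{subequations}
where $y$ is a measurement, $O$ and $\varrho$ are Hermitian, and $W$ is unitary. They concern the state or one of its components, an observable, and a target matrix, respectively.

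Rabitz, Hsieh and Rosenthal \cite{RHR} proposed that a controllable quantum system has no traps if the field is unconstrained and enough time is allowed. Their argument requires the derivative of $\theta\mapsto g_\theta(T)$ to be onto. This fails at the so-called singular parameters \cite{Wu}, which for $d\ge3$ include all constants. Pechen and Tannor \cite{PechenTannor} found non-optimal critical points with a semidefinite Hessian, and de Fouquieres and Schirmer \cite{FS} found actual traps for particular systems and times. Pechen and Il'in \cite{PechenIlin} proved the absence of traps for $d=2$. Russell, Rabitz and Wu \cite{RRW} argued by transversality that almost all systems are free of traps, but Zhdanov \cite{Zhdanov} pointed out errors in that argument. The known genericity theorems on singular trajectories \cite{CJT} perturb the vector fields in an infinite-dimensional space, so they do not apply to the family \eqref{eq:ivp}. To our knowledge, the generic conjecture has remained open for every $d\ge3$.

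In Section \ref{sec:general} we show that a uniform condition on intervals of length one makes $\theta\mapsto g_\theta(T)$ open for large $T$. In Section \ref{sec:generic} we verify this condition for generic $(A,B)$. Section \ref{sec:application} draws the consequences for the loss, and Section \ref{sec:example} contains the counterexample.

The new results are the following.
\begin{itemize}
\item For every $d$, and every $(A,B)$ in an open set of full measure, there is a $T_0$ such that $\theta\mapsto g_\theta(T)$ is open at every $\theta$ whenever $T\ge T_0$ (Theorem \ref{th:main}). The same holds generically among real symmetric Hamiltonians. Consequently, if the times $\tau_j$ are at least $T_0$ apart, no loss built from \eqref{eq:errors} has a trap (Corollary \ref{cor:multiple}).
\item There is a controllable pair in $\su(4)$ for which \eqref{eq:gate}, with a suitable $W$, has a trap at every sufficiently large $T$ (Theorem \ref{th:example}). So the conjecture is false without genericity, however long one waits.
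\end{itemize}

\section{General approach}\label{sec:general}

We equip $\su(d)$ with the inner product $\langle X,Y\rangle=-\tr(XY)$, and put $N=d^2-1$. In this section $K$ denotes constants that depend only on $d$ and on upper bounds for $|A|$ and $|B|$.

Fix $\theta$, write $g=g_\theta$, and let
\[
a=g^{-1}Ag,\qquad b=g^{-1}Bg,\qquad c=g^{-1}[B,A]g.
\]
These functions have constant norms, and
\begin{equation}\label{eq:bc}
\dot b=c,\qquad\dot c=[c,a]+\theta\,[c,b].
\end{equation}
For a perturbation $v$ of $\theta$, the matrix $k=g_\theta^{-1}g_{\theta+v}$ satisfies $\dot k=vbk$ and $k(0)=I$. Therefore
\begin{equation}\label{eq:expansion}
\log k(T)=Dv+\frac12\iint_{s<t}v(t)v(s)[b(t),b(s)]\,ds\,dt+O(\|v\|_1^3),
\end{equation}
where $Dv=\int_0^Tv(t)b(t)\,dt$.

We call $p\in\su(d)\setminus\{0\}$ a \emph{multiplier} of $\theta$ if $\langle p,b(t)\rangle=0$ for all $t$. Equivalently, the solution $\lambda=gpg^{-1}$ of the adjoint equation $\dot\lambda=[A+\theta B,\lambda]$ yields the zero gradient, $\langle\lambda,B\rangle\equiv0$. The parameter $\theta$ is singular exactly when it has a multiplier. We set
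\[
\omega_p(X,Y)=\langle p,[X,Y]\rangle,\qquad
Q_p(v)=\iint_{s<t}v(t)v(s)\,\omega_p(b(t),b(s))\,ds\,dt.
\]
If $v_1,v_2,\dots$ are supported in successive intervals, then for real $r_i$
\begin{equation}\label{eq:concat}
Q_p\Big(\sum_ir_iv_i\Big)=\sum_ir_i^2Q_p(v_i)+\sum_{i<j}r_ir_j\,\omega_p(Dv_j,Dv_i).
\end{equation}

We use the following second order open mapping theorem \cite[Theorem 20.3]{AS}. \emph{Let $F$ be a smooth map from a Banach space to a finite-dimensional manifold, and let $u$ be a critical point of corank $r$. Suppose that for every nonzero covector $\lambda$ annihilating the image of $F'(u)$, the form $\lambda F''(u)$ is negative definite on an $r$-dimensional subspace of $\ker F'(u)$. Then $F$ maps every neighbourhood of $u$ onto a neighbourhood of $F(u)$.}

By \eqref{eq:expansion}, we thus need negative directions of $Q_p$ in $\ker D$. We build them from the following local variations, whose bounds do not depend on the size of $\theta$.

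\begin{prop}\label{prop:local}
Let $p$ be a unit multiplier, let $J\subseteq[0,T]$ be an interval of length one, and let $X\in\{b(t_0),c(t_0)\}$ with $t_0\in J$. For every $0<\eta\le1$ there is a smooth $v$, supported in the interior of $J$, such that
\[
|Dv-X|\le K\eta,\qquad|Q_p(v)|\le K/\eta.
\]
\end{prop}

\begin{proof}
Choose an interval $J'\subseteq J$ containing $t_0$ with $\int_{J'}(1+|\theta|)=\eta$. By \eqref{eq:bc}, $b$ and $c$ vary by at most $K\eta$ on $J'$. If $X=b(t_0)$, any smooth $v\ge0$ of integral one supported inside $J'$ will do.

If $X=c(t_0)$, we use Goh's transformation \cite{Goh}. Take $v=-\dot w$, where $w\ge0$ is smooth, supported inside $J'$, and of integral one. Then $Dv=\int wc$ is within $K\eta$ of $X$. With $Z(t)=\int_0^twc$ we have $\int_0^tvb=-wb+Z$, so
\[
Q_p(v)=-\int\dot w\,\omega_p(b,Z)=\int w\,\omega_p(c,Z)+\int w^2\,\omega_p(b,c).
\]
The first term on the right is bounded by $K$. Differentiating $\langle p,b\rangle=0$ twice gives $\omega_p(c,a)+\theta\,\omega_p(c,b)=0$ almost everywhere. Hence
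\[
(1+|\theta|)\,|\omega_p(b,c)|\le K.
\]
Let $\rho=\min(1+|\theta|,R)$ on $J'$, with $R$ so large that $\int_{J'}\rho\ge\eta/2$. The function $w_0=\rho/\int_{J'}\rho$ satisfies $\int_{J'}w_0^2|\omega_p(b,c)|\le2K/\eta$. It remains to choose $w$ close to $w_0$ in $L^2$.
\end{proof}

Let $\delta>0$. We call $(A,B)$ \emph{$\delta$-twisting} if, for every $\theta\in L^1(0,1)$ and every unit multiplier $p$ of $\theta$ on $[0,1]$, there are
\[
X,Y\in\{b(t),c(t):0\le t\le1\}\quad\text{with}\quad\omega_p(X,Y)\ge\delta.
\]
The idea is to travel slowly around the parallelogram spanned by $X$ and $Y$. Its area contributes a fixed negative amount to \eqref{eq:concat}, while the diagonal terms tend to zero. This is akin to the classical link between bounded Jacobi fields and conjugate points \cite{Eberlein}.

\begin{theo}\label{th:open}
Let $(A,B)$ be $\delta$-twisting. There is a $T_0$, depending only on $\delta$, $d$ and upper bounds for $|A|,|B|$, such that the following hold for all $T\ge T_0$ and $\theta\in L^1(0,T)$.
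\begin{enumerate}
\item[(i)] For every multiplier $p$, the form $Q_p$ is negative definite on an $N$-dimensional space of smooth functions in $\ker D$.
\item[(ii)] For every $\eps>0$, the set $\{g_{\theta+v}(T):\|v\|_\infty<\eps\}$ is a neighbourhood of $g_\theta(T)$ in $\SU(d)$.
\end{enumerate}
\end{theo}

\begin{proof}
Let $|p|=1$. For an integer $j\le T-1$, the matrix $g(j)pg(j)^{-1}$ is a unit multiplier of $\theta(j+\cdot)$ on $[0,1]$. Conjugating back, we find $X_j,Y_j$ among the values of $b$ and $c$ on $[j,j+1]$ with $\omega_p(X_j,Y_j)\ge\delta$.

Let $\eta\in(0,1]$ and an integer $M$ be fixed below. The pairs $(X_j,Y_j)$ lie in a ball of radius $K$. Cover it by $P$ sets of diameter at most $\eta$, and let $T_0=8NMP$. If $T\ge T_0$, then $8NM$ of the pairs are within $\eta$ of one pair $(X,Y)$ with $\omega_p(X,Y)\ge\delta$. Divide the corresponding intervals, in their order in time, into $2N$ blocks of $4M$ intervals.

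Consider one block. Proposition \ref{prop:local} gives $v_1,\dots,v_{4M}$ on its intervals with $|Q_p(v_i)|\le K/\eta$, and with $Dv_i$ within $K\eta$ of $X$, $Y$, $-X$, $-Y$ in the four successive quarters of the block. Let $u=M^{-1}\sum_iv_i$. Then $|Du|\le K\eta$. If the $Dv_i$ had exactly these four values, the second sum in \eqref{eq:concat} would equal $-2\omega_p(X,Y)$. Hence
\[
Q_p(u)\le-2\delta+K\eta+\frac K{\eta M}.
\]
Let $u_1,\dots,u_{2N}$ be the functions obtained from the blocks. By \eqref{eq:concat} again,
\[
Q_p\Big(\sum_ir_iu_i\Big)\le\Big(-2\delta+K\eta+\frac K{\eta M}+KN\eta^2\Big)\sum_ir_i^2.
\]
Choose first $\eta$ and then $M$ so that the bracket is negative. The span of the $u_i$ has dimension $2N$, and it meets $\ker D$ in dimension at least $N$. This proves (i).

If $\theta$ has no multiplier, then $v\mapsto g_{\theta+v}(T)$ is a submersion on $L^\infty$ at $v=0$. Otherwise its corank is at most $N$, and (i) allows us to apply the open mapping theorem above. Both cases give (ii).
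\end{proof}

\section{The case of a generic equation}\label{sec:generic}

We now show that almost every pair is twisting. If a pair is not, a limit of trajectories produces an algebraic variety with special properties. For a generic pair, this variety can be carried along a degeneration of $(A,B)$ to a commuting pair. There the trajectories are exponentials, and a transcendence theorem excludes it.

\subsection{An algebraic condition}

Let $\K$ be an algebraically closed field of characteristic zero, and let $A,B\in\slg_d(\K)$ be linearly independent. We call the pair \emph{degenerate} if there are a nonzero $p\in\slg_d(\K)$, a subspace $V\subseteq\slg_d(\K)$ and an irreducible closed subvariety $\mathcal Y\subseteq\SL_d(\K)$ such that
\begin{enumerate}
\item[(D1)] $\tr(pX)=\tr(p[X,X'])=0$ for all $X,X'\in V$;
\item[(D2)] $g^{-1}Bg\in V$ and $g^{-1}[B,A]g\in V$ for all $g\in\mathcal Y$;
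\item[(D3)] $T_g\mathcal Y\cap\spn\{Ag,Bg\}\ne\{0\}$ at every smooth point $g$ of $\mathcal Y$.
\end{enumerate}
These conditions are preserved when $(\mathcal Y,V,p)$ is replaced by $(\mathcal Yg_1^{-1},g_1Vg_1^{-1},g_1pg_1^{-1})$. So we may always assume that $I\in\mathcal Y$.

\begin{prop}\label{prop:compact}
Let $A,B\in\su(d)$ be linearly independent and not degenerate over $\C$. Then there is a $\delta>0$ such that all pairs close to $(A,B)$ are $\delta$-twisting.
\end{prop}

\begin{proof}
Otherwise there are pairs $(A_j,B_j)\to(A,B)$, parameters $\theta_j\in L^1(0,1)$ with trajectories $g_j$, and unit multipliers $p_j\to p$, such that $|\omega_{p_j}|\le1/j$ on all pairs of values of $b_j$ and $c_j$. Note that $p_j$ is orthogonal to $b_j$ and to $c_j=\dot b_j$.

After passing to a subsequence, we construct a continuous curve $\gamma\colon[0,1]\to\SU(d)$ with two properties. First, each of its points is a limit of points $g_j(t_j)$. Second, for each $t<1$ the normalized secants
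\[
\frac{\gamma(t+\tau)-\gamma(t)}{|\gamma(t+\tau)-\gamma(t)|}
\]
are defined for small $\tau>0$, and their limit points as $\tau\downarrow0$ lie in $\spn\{A\gamma(t),B\gamma(t)\}$.

Write $\varphi_j(t)=\int_0^t\theta_j$ and $g_j=e^{\varphi_jB_j}u_j$. Then $\dot u_j=e^{-\varphi_jB_j}A_je^{\varphi_jB_j}u_j$, so the $u_j$ are uniformly Lipschitz.

Suppose that the $\varphi_j$ are equicontinuous. We may assume that $\varphi_j\to\varphi$ and $u_j\to u$ uniformly, where $\dot u=e^{-\varphi B}Ae^{\varphi B}u$. Let $\gamma=e^{\varphi B}u$. With $\Delta=\varphi(t+\tau)-\varphi(t)$ we have
\[
\gamma(t+\tau)\gamma(t)^{-1}=e^{\Delta B}(I+\tau A+o(\tau))=I+\tau A+\Delta B+o(\tau+|\Delta|).
\]
Since $A$ and $B$ are independent, the secant property follows.

Suppose that they are not equicontinuous. Along a subsequence there are $s_j<s_j'$ with $s_j'-s_j\to0$ and $\varphi_j(s_j')-\varphi_j(s_j)=\rho$, for a fixed $\rho\ne0$. We may assume that $g_j(s_j)\to g_*$. On $[s_j,s_j']$ we have
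\[
g_j(t)=e^{(\varphi_j(t)-\varphi_j(s_j))B_j}g_j(s_j)+o(1).
\]
By the intermediate value theorem, $\gamma(t)=e^{t\rho B}g_*$ has both properties.

Let $V$ be the complex span of the matrices $\gamma^{-1}B\gamma$ and $\gamma^{-1}[B,A]\gamma$. The first property gives (D1). Among the Zariski closures of the sets $\gamma(J)$, with $J$ a nonempty open interval, choose a minimal one $\mathcal Y$. Then (D2) holds, and every subinterval of $J$ has a Zariski dense image in $\mathcal Y$. If $\mathcal Y=\mathcal Y_1\cup\mathcal Y_2$ with closed sets and $\mathcal Y_1\neq\mathcal Y$, some subinterval is mapped into $\mathcal Y_2$, so $\mathcal Y_2=\mathcal Y$. Thus $\mathcal Y$ is irreducible. Some subinterval is mapped into the smooth locus, and the secant property gives the condition in (D3) at the points of its image. This condition is Zariski closed in the smooth locus, so (D3) holds. Hence $(A,B)$ is degenerate, a contradiction.
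\end{proof}

\subsection{Passing to a commuting pair}

Let $\mathfrak s$ be either $\su(d)$ or its subspace of symmetric matrices. The second choice consists of the matrices $iH$ with $H$ real, symmetric and traceless. The complexification $\mathfrak s_\C$ is $\slg_d(\C)$ or its symmetric part, and it is defined over $\Q$. We call a pair in $\mathfrak s\times\mathfrak s$ \emph{transcendental} if it lies on no proper subvariety of $\mathfrak s_\C\times\mathfrak s_\C$ defined over $\Q$. There are countably many such subvarieties, so almost every pair is transcendental.

Let $d\ge3$. Fix traceless matrices $A_0=\diag(\alpha_i)$ and $B_0=\diag(\beta_i)$ for which the numbers
\[
\alpha_i'=\alpha_i-\alpha_d,\qquad\beta_i'=\beta_i-\beta_d\qquad(1\le i<d)
\]
are algebraically independent over $\Q$. Let $A_1$ be the symmetric matrix with zero diagonal and with entries $1/(\beta_i-\beta_j)$ for $i<j$. Then $C=[B_0,A_1]$ has the entries $1$ above, $0$ on, and $-1$ below the diagonal.

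\begin{prop}\label{prop:special}
Suppose that $d\ge3$ and that some transcendental pair is degenerate. Then there are a nonzero $p\in\slg_d(\C)$ and holomorphic germs $\mu,\nu$, vanishing at $0$ and not both identically zero, such that
\[
c(s)=e^{-\mu(s)A_0-\nu(s)B_0}\,C\,e^{\mu(s)A_0+\nu(s)B_0}
\]
satisfies, for all $s,s'$ near $0$,
\begin{equation}\label{eq:model}
\tr(pB_0)=\tr(p\,c(s))=\tr(p[c(s),B_0])=\tr(p[c(s),c(s')])=0.
\end{equation}
\end{prop}

\begin{proof}
Let $\eps$ be an indeterminate, and let $\K$ be the algebraic closure of $\C(\eps)$. Choose $A_2,B_2\in\mathfrak s_\C$ whose coordinates are algebraically independent over the field generated by the entries of $A_0$ and $B_0$. Put
\[
A(\eps)=A_0+\eps A_1+\eps^2A_2,\qquad B(\eps)=B_0+\eps^2B_2.
\]
The coordinates of this pair are algebraically independent over $\Q$, as are those of the given transcendental pair. The fields $\C$ and $\K$ are algebraically closed and have the same infinite transcendence degree over $\Q$. So there is a field isomorphism $\C\to\K$ that takes one pair to the other. It follows that $(A(\eps),B(\eps))$ is degenerate over $\K$, with data $(\mathcal Y,V,p)$ and $I\in\mathcal Y$. In (D2) we may replace the commutator by
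\[
C(\eps)=\eps^{-1}[B(\eps),A(\eps)]=C+O(\eps).
\]

The data are defined over a finite extension of $\C(\eps)$. This is the function field of a smooth complex curve $S$, which we choose so that $\eps$ is regular on $S$ and vanishes at a point $o\in S$. The subspace $V$ and the line through $p$ are rational maps from $S$ to projective varieties, so they extend to $o$. Denote their values there by $V_0$ and $\C p_0$. They satisfy (D1).

Let $\mathcal X$ be the normalization of the closure of $\mathcal Y$ in $S\times\SL_d(\C)$. It is irreducible of dimension $m+1$, where $m=\dim\mathcal Y$. Its fibre over $o$ is nonempty because $I\in\mathcal Y$, and therefore has dimension $m$. A normal variety is smooth in codimension one. So near a general point of this fibre there are holomorphic coordinates $(\rho,\xi_1,\dots,\xi_m)$ on $\mathcal X$ in which the map to $S$ is a power of $\rho$. Let $g(\rho,\xi)$ be the map to $\SL_d(\C)$. Normalization is a finite map and the point is general, so we may assume that $\xi\mapsto g(0,\xi)$ is an immersion.

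At a general point of $\mathcal X$, conditions (D2) and (D3) say that $g^{-1}B(\eps)g$ and $g^{-1}C(\eps)g$ lie in $V$, and that the matrices
\[
\partial_{\xi_1}g,\ \dots,\ \partial_{\xi_m}g,\ A(\eps)g,\ B(\eps)g
\]
are linearly dependent. By continuity both statements hold for $\rho=0$. There the first $m$ matrices are independent, and so are $A_0g$ and $B_0g$. On an open set of $\xi$ where the rank of the whole family is constant, we thus obtain a nowhere vanishing holomorphic vector field that $g(0,\cdot)$ maps into $\spn\{A_0g,B_0g\}$. Since $A_0$ and $B_0$ commute, the image of an integral curve is a nonconstant curve
\[
g(s)=e^{\mu(s)A_0+\nu(s)B_0}g_1,\qquad\mu(0)=\nu(0)=0.
\]
Along it, $g^{-1}B_0g$ and $g^{-1}Cg$ lie in $V_0$. Now (D1) gives \eqref{eq:model} with $p=g_1p_0g_1^{-1}$.
\end{proof}

\subsection{The commuting pair}

We need the following theorem of Ax \cite{Ax}. \emph{If $r\geq1$ and $\zeta_1,\dots,\zeta_r\in s\,\C[[s]]$ are linearly independent over $\Q$, then the field $\C(\zeta_1,\dots,\zeta_r,e^{\zeta_1},\dots,e^{\zeta_r})$ has transcendence degree at least $r+1$ over $\C$.}

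\begin{prop}\label{prop:model}
Let $d\ge3$, and let $\mu,\nu$ be holomorphic germs, vanishing at $0$ and not both identically zero. If $p\in\slg_d(\C)$ satisfies \eqref{eq:model}, then $p=0$.
\end{prop}

\begin{proof}
Put $\ell=d-1$ and $\zeta_i=\alpha_i'\mu+\beta_i'\nu$. Let $\mathcal Z$ be the Zariski closure of the curve $(e^{\zeta_1},\dots,e^{\zeta_\ell})$ in the torus $(\C^*)^\ell$. It is irreducible and contains the identity. With the convention $z_d=1$, the equations \eqref{eq:model} hold for the matrices
\[
c(z)=(C_{ij}\,z_j/z_i)_{i,j},\qquad z\in\mathcal Z.
\]

\emph{Step 1: $\dim\mathcal Z\ge\ell-1$.} A rational relation $\sum n_i\zeta_i=0$ reads $(n\cdot\alpha')\mu+(n\cdot\beta')\nu=0$. For two such relations $n,\tilde n$ we get
\[
(n\cdot\alpha')(\tilde n\cdot\beta')-(\tilde n\cdot\alpha')(n\cdot\beta')=0,
\]
and algebraic independence forces $n$ and $\tilde n$ to be parallel. So the $\zeta_i$ span a rational space of dimension $r=\ell$ or $r=\ell-1$. The transcendence degree of $\C(\mu,\nu)$ is at most $2$ in the first case. It is at most $1$ in the second, where $\mu$ and $\nu$ are linearly dependent. In both cases Ax's theorem shows that the $e^{\zeta_i}$ generate a field of transcendence degree at least $\ell-1$.

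\emph{Step 2: $p$ is diagonal.} Consider the Laurent polynomial and the derivation
\[
f(z)=\tr(p\,c(z))=\sum_{i\ne j}p_{ji}C_{ij}\,z_j/z_i,\qquad\partial=\sum_{i=1}^\ell\beta_i'z_i\frac\partial{\partial z_i}.
\]
We have $\partial f=\tr(p[c(z),B_0])$, so both $f$ and $\partial f$ vanish on $\mathcal Z$. Suppose that $f\ne0$. By Step 1, $\mathcal Z$ is the zero set of an irreducible Laurent polynomial $q$.

If $q$ divided $\partial q$, the quotient would be constant, since the exponents of $\partial q$ are among those of $q$. All exponents $n$ of $q$ would then have the same value of $n\cdot\beta'$. This would make $q$ a monomial, which has no zeros. So $q$ does not divide $\partial q$. As $q$ divides $f$ and $\partial f$, it follows that $q^2$ divides $f$.

Choose an edge of the Newton polytope of $q$. Choose a linear functional that is maximal on this polytope exactly along the edge, and is generic with this property. Let $q_*$ and $f_*$ be the sums of the terms of $q$ and $f$ at which the functional is maximal. Then $q_*^2$ divides $f_*$, the polynomial $q_*$ is not a monomial, and the exponents of $f_*$ lie on a line. The exponents of $f$ correspond linearly to the vectors $e_j-e_i\in\mathbb R^d$. These lie on a sphere, so a line contains at most two of them. Thus $f_*$ has at most two terms, and so it has no multiple zero in the torus. But every zero of $q_*$ is a multiple zero of $f_*$. This contradiction shows that $f=0$, that is, $p=\diag(p_i)$.

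\emph{Step 3: $p=0$.} As $C_{ij}C_{ji}=-1$, the last equation in \eqref{eq:model} becomes
\begin{equation}\label{eq:characters}
\sum_{i\ne j}(p_j-p_i)\,w_j/w_i=0
\end{equation}
for $w\in\mathcal Z\mathcal Z^{-1}$, and hence on the Zariski closure $\mathcal Z'$ of this set. The variety $\mathcal Z'$ is irreducible and contains $\mathcal Z$. By Step 1 it is either the whole torus or equal to $\mathcal Z$. In both cases it is a subtorus of dimension at least $\ell-1$.

Group the ordered pairs $(i,j)$ according to the restriction of the character $w_j/w_i$ to $\mathcal Z'$. Distinct characters are linearly independent, so \eqref{eq:characters} gives
\[
\sum_{(i,j)\in\Gamma}(p_j-p_i)=0\qquad\text{for every class }\Gamma.
\]
The left-hand sides are integer linear forms on the $\ell$-dimensional space of traceless diagonal matrices, which is the Lie algebra of the torus. On the Lie algebra of $\mathcal Z'$, the form belonging to $\Gamma$ equals $|\Gamma|(p_j-p_i)$ for any $(i,j)\in\Gamma$. The forms therefore have no common nonzero root there, and their rank is at least $\ell-1$. It follows that $p$ is a multiple of a rational diagonal matrix. Finally, $0=\tr(pB_0)=\sum_{i<d}p_i\beta_i'$, and the $\beta_i'$ are linearly independent over $\Q$. Hence $p=0$.
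\end{proof}

We can now prove the main result.

\begin{theo}\label{th:main}
Let $d\ge2$, and let $\mathfrak s$ be $\su(d)$ or its symmetric part. There is an open set $\mathcal G\subseteq\mathfrak s\times\mathfrak s$ of full measure, containing all transcendental pairs, with the following property. For every $(A,B)\in\mathcal G$ there is a $T_0$ such that
\[
\{g_{\theta+v}(T):\|v\|_\infty<\eps\}\ \text{ is a neighbourhood of }g_\theta(T)\text{ in }\SU(d)
\]
for all $T\ge T_0$, all $\theta\in L^1(0,T)$ and all $\eps>0$. Statement (i) of Theorem \ref{th:open} holds as well, and one $T_0$ serves a whole neighbourhood of $(A,B)$.
\end{theo}

\begin{proof}
A transcendental pair is linearly independent. For $d\ge3$ it is not degenerate, by Propositions \ref{prop:special} and \ref{prop:model}. For $d=2$, the matrices $B$, $[B,A]$, $[B,[B,A]]$ span $\slg_2(\C)$ for the symmetric pair
\[
A=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad B=\begin{pmatrix}1&0\\0&-1\end{pmatrix},
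\]
and hence for every transcendental pair. Then (D1) and (D2) force $p=0$, so again the pair is not degenerate.

Let $\mathcal G$ be the union, over all transcendental pairs, of the open neighbourhoods given by Proposition \ref{prop:compact}, and apply Theorem \ref{th:open}.
\end{proof}

\section{Application of the general theory}\label{sec:application}

Let $(A,B)\in\mathcal G$, and let $T_0$ be as in Theorem \ref{th:main}. We call $\theta$ a local minimum of $\mathcal L$ if $\mathcal L(\theta+v)\ge\mathcal L(\theta)$ whenever $\|v\|_\infty$ is small. This includes the local minima with respect to every $L^q$ norm, $1\le q\le\infty$.

\subsection{The case of a single time point}

\begin{cor}\label{cor:single}
Let $T\ge T_0$ and $\mathcal L(\theta)=h(g_\theta(T))$, with $h$ smooth. If $\theta$ is a local minimum of $\mathcal L$, then $g_\theta(T)$ is a local minimum of $h$. If $\mathcal L'(\theta)=0$ but $h'(g_\theta(T))\ne0$, then the Hessian of $\mathcal L$ at $\theta$ has a negative direction.
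\end{cor}

\begin{proof}
The first statement is immediate from Theorem \ref{th:main}. For the second, let $p$ be the gradient of $X\mapsto h(g_\theta(T)e^X)$ at $X=0$. The gradient of $\mathcal L$ is $\langle p,b(\cdot)\rangle$, so $p$ is a multiplier. By \eqref{eq:expansion}, the Hessian of $\mathcal L$ equals $Q_p$ on $\ker D$, and Theorem \ref{th:open}(i) applies.
\end{proof}

It is well known that the functions \eqref{eq:errors} have no traps on $\SU(d)$, see \cite{RHR,FS}. We recall the reasons.

The map $g\mapsto gx_0$ is open onto a sphere, and on a sphere the local extrema of a real linear function are global. This covers $|gx_0-y|^2$ and $\operatorname{Re}(gx_0)_1$.

At a local minimum of $\tr(Og\varrho g^*)$, the matrices $O$ and $g\varrho g^*$ commute. Let $o_i$ and $\varrho_i$ be their eigenvalues in a common eigenbasis. A rotation by $s$ in the plane of two basis vectors changes the value by $-(o_i-o_j)(\varrho_i-\varrho_j)\sin^2s$. So the eigenvalues are oppositely ordered, and all local minima have the same value. Maxima are treated in the same way. If all local extrema of a function $F$ are global, then $(F-y)^2$ has no traps. This settles \eqref{eq:state} and \eqref{eq:observable}.

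Finally, a local minimum of \eqref{eq:gate}, multiplied by a suitable phase, is a local maximum of $\operatorname{Re}\tr(W^*g)$ on the unitary group. Varying the eigenvalues of $W^*g$ shows that the only such point is $W$.

\subsection{The case of multiple time points}

\begin{cor}\label{cor:multiple}
Suppose that $\tau_j-\tau_{j-1}\ge T_0$ for all $j$, and that the $h_j$ are continuous and have no traps on $\SU(d)$. For instance, each $h_j$ may be any of the functions \eqref{eq:errors}, with arbitrary data. Then every local minimum of the loss \eqref{eq:loss} is global, and its value is $\sum_j\sigma_j\min h_j$.
\end{cor}

\begin{proof}
The increments $g_\theta(\tau_j)g_\theta(\tau_{j-1})^{-1}$ depend on the restrictions of $\theta$ to disjoint intervals, and Theorem \ref{th:main} applies to each of them. Hence $\theta\mapsto(g_\theta(\tau_1),\dots,g_\theta(\tau_n))$ is an open map into $\SU(d)^n$. At a local minimum of $\mathcal L$, each $g_\theta(\tau_j)$ is therefore a local minimum of $h_j$, and so a global one.
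\end{proof}

\section{A controllable equation with traps}\label{sec:example}

If $A$ and $B$ generate $\su(d)$ as a Lie algebra, then there is a $T_1$ such that $\theta\mapsto g_\theta(T)$ is onto $\SU(d)$ for every $T\ge T_1$ \cite[Section 7]{JS}. This is the controllability assumption of the original conjecture. It does not suffice.

\begin{theo}\label{th:example}
Let $A=iH_0$ and $B=iH_1$, where
\[
H_0=\diag(0,1,-1,3)-\tfrac34I,\qquad
H_1=\begin{pmatrix}0&1&1&0\\1&1&0&1\\1&0&0&0\\0&1&0&-1\end{pmatrix}.
\]
Then $A$ and $B$ generate $\su(4)$. For every $T\ge T_1$ there is a $W\in\SU(4)$ such that
\[
\mathcal L(\theta)=1-|\tr(W^*g_\theta(T))|^2/16
\]
has minimum zero, and has a strict local minimum in $L^1(0,T)$ with a positive value.
\end{theo}

\begin{proof}
\emph{Controllability.} Let $S_{jk}$ have the entry $i$ at the positions $(j,k)$ and $(k,j)$, and zeros elsewhere. The operator $\operatorname{ad}_A^2$ has the eigenvalues $0$, $-1$, $-4$ on the diagonal part of $B$, on $S_{12}+S_{13}$, and on $S_{24}$. So these three matrices lie in the generated algebra. So does $[S_{24},[S_{24},S_{12}+S_{13}]]=-S_{12}$. The edges $12$, $13$, $24$ form a spanning tree, and hence $S_{12},S_{13},S_{24}$ and their brackets with $A$ generate $\su(4)$. In particular, $\min\mathcal L=0$ for every $W$.

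From now on $T$ is fixed, and the positive constants $K,\kappa$ may depend on it.

\emph{A multiplier.} We take $\theta\equiv\eps$, with a small $\eps>0$. The eigenvalues $E_j$ and the real orthonormal eigenvectors $\psi_j$ of $H_0+\eps H_1$ are analytic in $\eps$. Up to $O(\eps^2)$,
\begin{gather*}
\psi_1=e_1+\eps(e_3-e_2),\qquad\psi_2=e_2+\eps(e_1-\tfrac12e_4),\qquad\psi_3=e_3-\eps e_1,\\
E_2-E_1=1+\eps,\qquad E_1-E_3=1.
\end{gather*}
The numbers $m_{jk}=\psi_j^TH_1\psi_k$ therefore satisfy
\begin{gather*}
m_{12}=1-\eps+O(\eps^2),\qquad m_{13}=1+O(\eps^2),\qquad m_{11}=O(\eps^2),\\
m_{22}=1+O(\eps),\qquad m_{33},m_{14},m_{23},m_{34}=O(\eps).
\end{gather*}
In the basis $(\psi_j)$ we have $b(t)_{jk}=im_{jk}e^{i(E_k-E_j)t}$. Let $p$ be the traceless part of $i\sum_jp_j\psi_j\psi_j^T$, where
\[
p_1=1,\qquad p_2=-\frac{m_{11}+2\eps m_{33}}{m_{22}}=O(\eps^2),\qquad p_3=2\eps,\qquad p_4=0.
\]
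Then $\langle p,b(t)\rangle=\sum_jp_jm_{jj}=0$, so $p$ is a multiplier. With $\tau=t-s$,
\begin{equation}\label{eq:kernel}
\begin{split}
\omega_p(b(t),b(s))&=-2\sum_{j<k}(p_j-p_k)\,m_{jk}^2\sin((E_k-E_j)\tau)\\
&=-2\eps\,\tau\cos\tau+O(\eps^2).
\end{split}
\end{equation}
The remainder vanishes at $\tau=0$, and it is $O(\eps^2)$ in $C^2[0,T]$.

\emph{Positivity of the second variation.} Let $w(t)=\int_0^tv$ and
\[
\|v\|_*^2=w(T)^2+\int_0^Tw^2.
\]
If $\chi(0)=0$, two integrations by parts give
\[
\Big|\iint_{s<t}v(t)v(s)\chi(t-s)\,ds\,dt\Big|\le K\|\chi\|_{C^2}\|v\|_*^2.
\]
So \eqref{eq:kernel} yields $Q_p(v)=2\eps Q^0(v)+O(\eps^2)\|v\|_*^2$, where $Q^0$ is the form with the kernel $\chi(\tau)=-\tau\cos\tau$.

Let $\ddot u+u=v$ and $\ddot z+z=u$, with zero initial data. The convolution of $v$ with $\tau\cos\tau$ is $u-2z$. Hence
\[
Q^0(v)=-\int_0^T(\ddot u+u)(u-2z)=\int_0^T(\dot u^2+u^2)+\big(2\dot uz-2u\dot z-u\dot u\big)(T).
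\]
The values of $u,\dot u,z,\dot z$ at $T$ are linear combinations of the real and imaginary parts of $l_0=\int ve^{it}\,dt$ and $l_1=\int v\,te^{it}\,dt$. Since $w=\dot u+\int_0^tu$, we obtain
\[
Q^0(v)+K(|l_0|^2+|l_1|^2)\ge\kappa\|v\|_*^2.
\]
The entries $(1,2)$ and $(3,1)$ of $Dv$ control the integrals of $v$ against $e^{i(E_2-E_1)t}$ and $e^{i(E_1-E_3)t}$. The second of these functions is $e^{it}+O(\eps)$ in $C^1$, and their difference divided by $\eps$ is $ite^{it}+O(\eps)$. Therefore
\[
|l_0|+|l_1|\le K\eps^{-1}|Dv|+K\eps\|v\|_*.
\]
We fix $\eps$ small enough. The last estimates then give constants $K_1,\kappa_1>0$ with
\begin{equation}\label{eq:coercive}
Q_p(v)+K_1|Dv|^2\ge\kappa_1\|v\|_*^2\qquad\text{for all }v\in L^1(0,T).
\end{equation}

\emph{The remainder.} Let $X(v)=\log k(T)$, as in \eqref{eq:expansion}. Writing $k=e^{wb}k_1$, we find
\[
\dot k_1=-w\Big(\int_0^1e^{-rw\operatorname{ad}_b}\,c\,dr\Big)k_1.
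\]
Thus $X(v)$ is a convergent power series in $w$ and $w(T)$, and its term of degree $j\ge2$ is bounded by $K^j\|w\|_\infty^{j-2}\|v\|_*^2$. The terms of degree one and two are those in \eqref{eq:expansion}. As $\|w\|_\infty\le\|v\|_1$, we get for small $\|v\|_1$
\begin{equation}\label{eq:remainder}
X(v)=Dv+O(\|v\|_*^2),\qquad\langle p,X(v)\rangle=\tfrac12Q_p(v)+O(\|v\|_1\|v\|_*^2).
\end{equation}

\emph{The target.} The function $\Phi(U)=1-|\tr U|^2/16$ has a nondegenerate minimum on $\SU(4)$ at $I$. Let $\pi(U)$ be the gradient of $X\mapsto\Phi(Ue^X)$ at $X=0$. Then $\pi$ is a local diffeomorphism near $I$, with $\pi(I)=0$. Moreover, there is a $\kappa_2>0$ such that
\[
\Phi(Ue^X)\ge\Phi(U)+\langle\pi(U),X\rangle+\kappa_2|X|^2
\]
for $U$ near $I$ and small $X$. Take a small $\eta>0$ with $\eta K_1\le\kappa_2$, choose $U$ near $I$ with $\pi(U)=\eta p$, and let $W=g_\theta(T)U^{-1}$. Then $\mathcal L(\theta)=\Phi(U)>0$ and $\mathcal L(\theta+v)=\Phi(Ue^{X(v)})$. By \eqref{eq:coercive}, \eqref{eq:remainder} and $\|v\|_*\le K\|v\|_1$,
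\begin{align*}
\mathcal L(\theta+v)-\mathcal L(\theta)&\ge\frac\eta2Q_p(v)+\frac{\kappa_2}2|Dv|^2-K\|v\|_1\|v\|_*^2\\
&\ge\Big(\frac{\eta\kappa_1}2-K\|v\|_1\Big)\|v\|_*^2.
\end{align*}
This is positive for every nonzero $v$ of small $L^1$ norm.
\end{proof}

Theorems \ref{th:main} and \ref{th:example} together decide the conjecture for one control field: it holds generically, and it fails under controllability alone. With two or more generic fields, their coefficient matrices already generate $\su(d)$, and openness in $L^1$ is known \cite{BL}. We have not treated finer topologies in that case.

Two questions remain. Our $T_0$ comes from a compactness argument, so we have no bound for it in terms of $d$ and the spectra of $A$ and $B$. Also, the results describe the loss and not the iteration. They exclude traps, but they do not prove that gradient descent converges, since the iterates might be unbounded or approach a saddle point.

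\end{document}
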